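# The Performance Ratio of Proactive VNF Provisioning: A Counterexample and a Short Proof for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—POLAR, an algorithm of Zhang, Wu, Li and Lau, predicts the demand for virtual network functions (VNFs) and buys cloud resources ahead of it. Its main theorem bounds the expected cost over $T$ time slots by $3(1+O(1/\sqrt T))$ times the cost of a static benchmark. We show that this theorem is false for POLAR itself. We then give a short proof of the claimed bound, with a smaller error constant, for a repaired algorithm. As in the original analysis, the bound assumes known peak demands, long-term instances that are cheapest per slot, and expensive backup instances. Ties in the static predictor are resolved to an integer. The main step is a purchase rule that buys an instance whenever the offline optimum crosses a multiple of a fixed amount. A deletion argument shows that this rule is 3-competitive for all prices.

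## I. INTRODUCTION

A provider of virtual network functions rents virtual machines (VMs) from a cloud and runs its customers' middleboxes on them. Since VMs take time to launch, they must be ordered before the traffic is known. The provider therefore decides both how much demand to expect and how to split it between long-term and short-term VMs.

Zhang et al. [1] treat the two decisions together. Their algorithm POLAR feeds a gradient descent predictor into two ski-rental subroutines, LTP and STP. They state that the subroutines are 3-competitive [1, Theorem 2]. Their main result [1, Theorem 3] bounds the performance ratio of the complete algorithm by a quantity that tends to 3.

We cannot prove the main result as stated, because it is false. The predictor penalizes a missing VM and a spare VM equally, although their prices differ. As a result, the limiting ratio of POLAR can exceed any given constant (Proposition 1). The 3-competitiveness claim also fails when deployment is expensive (Proposition 2).

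We recover both guarantees for a repaired algorithm, POLAR⁺, in the same model and against the same benchmarks.

In the learning module, we weight the two kinds of error by their prices and round all predictions with one random number. The textbook analysis of gradient descent then applies.

In the purchase module, we follow the *value* of the offline optimum for the predictions made so far. Each kind of VM is bought when this value crosses a multiple of a fixed amount. The factor 3 then holds by construction, and only feasibility needs a proof. This replaces Lemmas 2, 4, 5 and 6 of [1], including their classification of demand by how two different plans serve it.

Combining the modules gives the claimed bound (Theorem 3), under the two price conditions used in [1] and with an integer static predictor. Appendices A–E contain the entire proof. As a separate supplement, we show that LTP and STP can be kept for this bound, provided STP uses its oldest VMs first (Proposition 3).

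Sec. II reviews earlier work and Sec. III fixes the model. Secs. IV and V present the two modules. Sec. VI examines the original algorithm, and Sec. VII concludes.

## II. RELATED WORK

Break-even rules go back to Karlin et al. [2]. Wang et al. [3] apply them to cloud reservations with one-slot billing cycles and no deployment cost. LTP has the same retrospective structure as their algorithm.

Meyerson [4] introduced the parking permit problem, in which leases of $K$ durations cover unit demand. Hu et al. [5] and de Lima et al. [6] obtain ratios of order $K$ for multi-unit demand. The argument closest to ours is the primal-dual proof of the exact ratio $K$ for unit demand by Coester and Turoczy [7]. We share its accounting, in which every lease type is charged separately to one lower bound. Our argument constructs no dual solution, and it handles multi-unit demand and renewals directly.

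Consulting the optimum of the input seen so far is an established idea [4], [8]. So is acting when its value crosses thresholds [9]. In particular, Albers and Quedenfeld [8] combine such optima with break-even holding times. We have not found the rule of Sec. V in the literature, nor a later proof or correction of the theorems of [1].

The learning module uses known tools. The regret calculation is Zinkevich's [10]. The loss is the newsvendor loss, to which Huh and Rusmevichientong [11] applied gradient descent. Rounding with a common threshold is folklore, and rounding that preserves switching costs appears in [12].

## III. PROBLEM MODEL

### A. Types and Durations of VM Instances

There are $T$ time slots and $M$ VM types. A long-term VM of type $m$ lasts $\tau^l$ slots and costs $\beta_m+d_m$, where $\beta_m>0$ is its price and $d_m\ge0$ is the deployment cost. A short-term VM runs for any number $k\ge1$ of consecutive billing cycles of $\tau^s$ slots and costs $d_m+k\alpha_m$, where $\alpha_m>0$. The durations satisfy $\tau^l>\tau^s\ge1$.

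A *plan* is a collection of VMs with start times. It *covers* a sequence $v$ if at least $v(t)$ of its VMs are active in each slot $t$. The objective in [1] merges back-to-back billing cycles into renewals wherever possible. Merging never raises the cost, so the optima agree and our upper bounds apply to that objective.

Costs add over types. We therefore usually fix a type, drop $m$, and write
$$\tau=\tau^s,\qquad L=\tau^l,\qquad B=\beta+d,\qquad \rho=B/L .$$

### B. Demands and Online Decisions

VNF $n$ receives total traffic $r_n(t)>0$ and needs $x_n^*(t)=\lceil r_n(t)/C_n\rceil$ instances, where $C_n$ is the capacity of one instance. The input is fixed in advance and revealed online. As in [1], the algorithm is given $x_n^{\max}=\max_t x_n^*(t)$, but not $T$.

Each VNF has one hosting type, and a VM can switch among the VNFs of its type for free. Summing over the VNFs of the fixed type, put
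$$v^*(t)=\sum_n x_n^*(t),\qquad X=\sum_n x_n^{\max}.$$

Before slot $t$, the provider chooses a prediction $v(t)$ and arranges for $c(t)\ge v(t)$ cloud VMs to be active. It then learns $v^*(t)$ and the backup price $s(t)\ge0$, and pays $s(t)[v^*(t)-c(t)]^+$ for backup VMs. Let $s^{\max}=\max_t s(t)$, and let $G$ denote cloud cost plus backup cost.

### C. Benchmark and Claimed Bound

The benchmark OPT uses a best static predictor $\hat\theta_n$, that is, a minimizer of $\sum_t|\theta-x_n^*(t)|$. The minimizers are the medians of an integer sequence. Ties are left open in [1], and we take any integer median. OPT buys any cheapest plan covering the constant prediction $V=\sum_n\hat\theta_n$, and pays for backup as above. Define
$$\mathrm{Ratio}^T(\mathrm{ALG})=\frac{\mathbb E[G(\mathrm{ALG})]}{G(\mathrm{OPT})},\qquad \chi=\max_n\frac{\max_t r_n(t)}{\min_t r_n(t)} .$$

With the constant computed in its Appendix H, the main theorem of [1] asserts that POLAR satisfies
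$$\mathrm{Ratio}^T\le 3\left(1+\kappa\max_{m}\frac{\chi\, s_m^{\max}\,\tau^l}{(\beta_m+d_m)\sqrt T}\right) \tag{1}$$
for $\kappa=2/(\sqrt2-1)\approx4.83$.

The model of [1] describes long-term VMs as cheap and backup VMs as expensive. Its proof uses these conditions, in its inequalities (34) and (32) respectively, in the following form for every type.

- **(A1)** Long-term VMs are cheapest per slot: $\rho\le\alpha/\tau$.
- **(A2)** Backup is expensive: $s^{\max}\ge B$.

## IV. PROACTIVE ONLINE ALGORITHM FOR VNF PROVISIONING

### A. Loss in Demand Prediction

We predict the demand of each VM type directly, using the convex loss
$$\ell_t(z)=\rho z+\tfrac13\,s(t)\,[v^*(t)-z]^+ .$$
The weight $1/3$ anticipates the factor 3 that the purchase module loses on cloud cost.

Draw $U$ uniformly from $[0,1)$ once. A fractional prediction $\theta(t)\ge 0$, independent of $U$, is rounded to $v(t)=\lfloor\theta(t)+U\rfloor$. Set $\theta(0)=v(0)=0$. The next lemma, proved in Appendix A, says that rounding costs nothing in expectation.

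**Lemma 1.** *For every $t$,*
$$\mathbb E\,\ell_t(v(t))=\ell_t(\theta(t)),\qquad \mathbb E\big([v(t)-v(t-1)]^+\big)=[\theta(t)-\theta(t-1)]^+ .$$

### B. Proactive Online Algorithm

**Algorithm 1: POLAR⁺ (for each VM type).** Draw $U$ and set $\theta(1)=0$. For $t=1,2,\dots$:

1. Before slot $t$, pass $v(t)=\lfloor\theta(t)+U\rfloor$ to Algorithm 2.
2. Observe $v^*(t)$ and $s(t)$, and meet any shortfall with backup VMs.
3. Set $\sigma_t=\max\{B,s(1),\dots,s(t)\}$ and $\eta_t=X/(2\sigma_t\sqrt t)$.
4. Set $g_t=\rho-\frac13s(t)\,\mathbf 1[\theta(t)<v^*(t)]$.
5. Let $\theta(t+1)$ be the point of $[0,X]$ nearest to $\theta(t)-\eta_tg_t$.

### C. Regret Analysis

Our regret bound includes a charge of $B$ for each unit increase in the prediction. The proof is in Appendix B.

**Theorem 1.** *Under (A2), for every $z\in[0,X]$, the predictions of POLAR⁺ satisfy*
$$\mathbb E\sum_{t=1}^T\Big(\ell_t(v(t))+B[v(t)-v(t-1)]^+\Big)\le\sum_{t=1}^T\ell_t(z)+\tfrac{13}{8}\,s^{\max}X\sqrt T .$$

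## V. ONLINE ALGORITHM FOR VM PURCHASE

### A. Purchasing Long-term and Short-term VMs

Let $\Phi(t)$ be the minimum cost of a plan covering $v(1),\dots,v(t)$, with $\Phi(t)=0$ for $t\le0$. This function is nondecreasing, and $\Phi(t)$ is known before slot $t$. It can be computed in polynomial time, because covering by intervals is a linear program with a totally unimodular matrix.

Put $q=\lfloor d/\alpha\rfloor+1$, so that
$$d<q\alpha\le d+\alpha. \tag{2}$$

**Algorithm 2: VM purchase for slot $t$.**

1. Start $\lfloor\Phi(t)/B\rfloor-\lfloor\Phi(t-1)/B\rfloor$ long-term VMs.
2. Start $\lfloor\Phi(t)/(q\alpha)\rfloor-\lfloor\Phi(t-1)/(q\alpha)\rfloor$ short-term VMs, and keep each for $q$ cycles.

### B. Competitive Analysis

If an optimal plan has many VMs active in its last slot, the optimum must have grown recently. Algorithm 2 has then bought at least as many VMs of each kind, recently enough that they are still active. Appendices C and D give the details.

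**Lemma 2.** *If an optimal plan for $v(1),\dots,v(t)$ has $a$ long-term and $b$ short-term VMs active in slot $t$, then*
$$\Phi(t)-\Phi(t-L)\ge aB,\qquad \Phi(t)-\Phi(t-q\tau)\ge b\,q\alpha .$$

**Theorem 2.** *For all prices and every nonnegative integer sequence $v$, Algorithm 2 covers $v$ at cost at most $3\Phi(T)$.*

### C. Performance Analysis of the Complete Algorithm

A slowly changing prediction can be covered at about $\rho$ per VM and slot. By Theorem 2, the cost of POLAR⁺ is then at most three times the sum bounded in Theorem 1. Appendix E compares the result with the benchmark.

**Theorem 3.** *Assume (A1) and (A2). Against the benchmark of Sec. III-C, POLAR⁺ satisfies (1) for every $T\ge1$, with $\kappa=17/4<2/(\sqrt2-1)$.*

## VI. EVALUATION OF THE ORIGINAL ALGORITHM

### A. Setup

We restate POLAR from its description in [1, Secs. IV–V].

*Prediction.* For each VNF, POLAR updates
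$$\theta(t+1)=\theta(t)-\eta_t\,\mathrm{sign}(\theta(t)-x^*(t)),$$
with nonincreasing steps $\eta_t=\Theta(x^{\max}/\sqrt t)$. It rounds $\theta(t)$ randomly to an adjacent integer.

*LTP.* Let $Y(k)$ count the long-term VMs started in slots up to $k$. When processing slot $t$ with $j$ such VMs bought so far, LTP forms the layer
$$A=\{k\ge1:\ t-L<k\le t,\ \ v(k)>j-Y(k-L)\}.$$
A subroutine finds a short-term plan covering one unit of demand in each slot of $A$, at some cost $F$. We never use its optimality. If $t\in A$ and $F>B$, LTP buys one long-term VM and repeats. Otherwise it stops.

*STP.* The residual demand is $o(t)=[v(t)-Y(t)+Y(t-L)]^+$. If too few short-term VMs are in mid-cycle, STP renews expiring ones as needed, and then deploys new ones as needed. Any other expiring VM is renewed exactly when it was in use in the slot just ended or has been idle for fewer than $\delta=d\tau/\alpha$ slots.

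### B. Counterexamples

**Proposition 1.** *For every integer $L\ge16$, there are fixed prices satisfying (A1) and (A2), and inputs with $\chi=12$ and $T\to\infty$, on which*
$$\liminf \mathrm{Ratio}^T(\mathrm{POLAR})\ge L/5>3 .$$

Thus POLAR violates (1) for every constant $\kappa$. The proof is in Appendix F. The gap in [1, Appendix H] is the passage from regret to cost. The differences from the benchmark in under-prediction and in over-prediction can cancel in the regret, while their costs do not cancel.

**Proposition 2.** *Let $\tau=\alpha=1$, $L=3$, $\beta=2$ and $v\equiv1$. As $T\to\infty$, the ratio of the cost of LTP and STP to $\Phi(T)$ has lower limit at least $(d+2)/5$.*

The proof is in Appendix G. For $d>13$, this contradicts Lemma 4 and Theorem 2 of [1], which place no restriction on $d$. These prices violate (A1). We do not decide whether LTP and STP are 3-competitive under (A1).

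### C. Keeping the Original Subroutines

Let $\Lambda$ be the minimum cost of covering $v$ with long-term VMs only. The proof of Theorem 3 needs only a purchase rule that covers $v$ at cost at most $3\Lambda$. Appendix H shows that the original subroutines qualify under a fixed order of service.

**Proposition 3.** *Suppose STP prefers earlier-deployed VMs, both when assigning demand and when choosing which needed VMs to renew. Then LTP and STP together cost at most $3\Lambda$. Consequently, Theorem 3 remains true with them in place of Algorithm 2.*

## VII. CONCLUSION

The bound claimed for POLAR fails for that algorithm, but under the same price conditions it holds for a repaired one. Buying at the threshold crossings of the offline optimum reduces the competitive analysis to one deletion argument. This rule solves a linear program in each slot and may buy VMs that are not needed, and we make no claim about its performance on traces.

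## APPENDIX A: PROOF OF LEMMA 1

*Proof.* The variable $v(t)$ has mean $\theta(t)$ and lies in $[\lfloor\theta(t)\rfloor,\lceil\theta(t)\rceil]$. On this interval $\ell_t$ is affine, because $v^*(t)$ is an integer. This gives the first identity. The second holds because $v(t)-v(t-1)$ has mean $\theta(t)-\theta(t-1)$, and is always either zero or of the same sign as this mean. ∎

## APPENDIX B: PROOF OF THEOREM 1

*Proof.* By Lemma 1, we may replace $v$ by $\theta$. The number $g_t$ is a subgradient of $\ell_t$ at $\theta(t)$, and $|g_t|\le\sigma_t/2$ because $\rho\le B/2$. Projection onto $[0,X]$ does not increase the distance to $z$. Hence
$$\ell_t(\theta(t))-\ell_t(z)\le g_t(\theta(t)-z)\le\frac{(\theta(t)-z)^2-(\theta(t+1)-z)^2}{2\eta_t}+\frac{\eta_tg_t^2}{2}.$$
The steps $\eta_t$ are nonincreasing, $\sigma_T=s^{\max}$ by (A2), and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. The right sides therefore sum to at most
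$$\frac{X^2}{2\eta_T}+\sum_{t=1}^T\frac{X\sigma_t}{16\sqrt t}\le\tfrac98\,s^{\max}X\sqrt T .$$
Finally, $|\theta(t+1)-\theta(t)|\le X/(4\sqrt t)$ and $\theta(1)=\theta(0)$. So the charges for increases total at most $\frac12BX\sqrt T\le\frac12s^{\max}X\sqrt T$. ∎

## APPENDIX C: PROOF OF LEMMA 2

*Proof.* The $a$ long-term VMs started after slot $t-L$. Deleting them saves $aB$ and leaves all slots up to $t-L$ covered. This proves the first inequality.

For the second, return to the optimal plan and cancel every short-term billing cycle that starts after slot $t-q\tau$. All slots up to $t-q\tau$ remain covered. Consider one of the $b$ VMs. If it was deployed after $t-q\tau$, it disappears, saving at least $d+\alpha\ge q\alpha$. Otherwise it ran throughout $(t-q\tau,t]$, so $q$ of its cycles started there, and again at least $q\alpha$ is saved. ∎

## APPENDIX D: PROOF OF THEOREM 2

*Proof.* Take $a$ and $b$ as in Lemma 2. In slot $t$, the numbers of long-term and short-term VMs held by Algorithm 2 are
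$$\Big\lfloor\frac{\Phi(t)}B\Big\rfloor-\Big\lfloor\frac{\Phi(t-L)}B\Big\rfloor\ge a,\qquad \Big\lfloor\frac{\Phi(t)}{q\alpha}\Big\rfloor-\Big\lfloor\frac{\Phi(t-q\tau)}{q\alpha}\Big\rfloor\ge b .$$
Since $a+b\ge v(t)$, the slot is covered. By (2), the total cost is at most
$$B\cdot\frac{\Phi(T)}B+(d+q\alpha)\frac{\Phi(T)}{q\alpha}\le3\Phi(T).\qquad∎$$

## APPENDIX E: PROOF OF THEOREM 3

*Proof.* Costs add over types, so it suffices to treat one type. Put $K=\chi s^{\max}V\sqrt T$. Since $\hat\theta_n\ge\min_t\lceil r_n(t)/C_n\rceil\ge1$, we have $x_n^{\max}\le\chi\hat\theta_n+1\le2\chi\hat\theta_n$. Thus $V\le X\le2\chi V$.

*The algorithm.* Split each set $\{t:v(t)\ge i\}$, $i\ge1$, into maximal runs of consecutive slots. There are $\sum_t[v(t)-v(t-1)]^+$ runs in all. Long-term VMs cover a run of length $h$ at cost $B\lceil h/L\rceil\le\rho h+B$. Hence the cheapest long-term plan has cost $\Lambda$ satisfying
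$$\Phi(T)\le\Lambda\le\sum_t\big(\rho v(t)+B[v(t)-v(t-1)]^+\big).$$
The cloud cost is at most $3\Lambda$ by Theorem 2, and the backup cost is at most $\sum_ts(t)[v^*(t)-v(t)]^+$. Theorem 1 now gives, for every $z\in[0,X]$,
$$\mathbb E[G(\mathrm{POLAR}^+)]\le3\Big(\sum_t\ell_t(z)+\tfrac{13}4K\Big). \tag{3}$$

*The benchmark.* Let OPT hold $c(t)\ge V$ cloud VMs in slot $t$. Its cloud cost is at least $\rho\sum_tc(t)$ by (A1), and at most $VB\lceil T/L\rceil\le\rho V(T+L)$ by optimality. So $G(\mathrm{OPT})\ge\rho VT$ and $\sum_t(c(t)-V)\le VL$.

If $L\le3\sqrt T$, take $z=V$. Since $[v^*(t)-V]^+\le[v^*(t)-c(t)]^++c(t)-V$,
$$\sum_t\ell_t(V)\le G(\mathrm{OPT})+\tfrac13s^{\max}VL\le G(\mathrm{OPT})+K .$$
Otherwise take $z=X$, for which $\sum_t\ell_t(X)=BXT/L\le\frac13s^{\max}X\sqrt T\le K$.

In both cases, the right side of (3) is at most $3\big(G(\mathrm{OPT})+\frac{17}4K\big)$. The theorem follows from
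$$\frac{K}{G(\mathrm{OPT})}\le\frac{K}{\rho VT}=\frac{\chi s^{\max}L}{B\sqrt T}.\qquad∎$$

## APPENDIX F: PROOF OF PROPOSITION 1

*Proof.* Take one VNF and one VM type, with $\tau=\alpha=d=1$, $\beta=L/2$ and $s(t)=2B$. Both (A1) and (A2) hold. Let $T$ be a multiple of 5, and let the traffic be $C_1x^*(t)$, where $x^*(t)$

- equals 1 in the first $T/5$ slots;
- alternates $1,12,1,12,\dots$ in the next $2T/5$ slots;
- equals 12 in the last $2T/5$ slots.

The unique median is 12. So OPT needs no backup, and $G(\mathrm{OPT})\le12B\lceil T/L\rceil$.

During the first phase, $|\theta(t+1)-1|\le\max\{|\theta(t)-1|-\eta_t,\ \eta_t\}$. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, this recursion drives $\theta$ to 1. For large $T$, the middle phase therefore starts with $\theta\le2$, and all its steps are at most $1/2$.

Consider a pair of slots with demands $1,12$. If it starts with $\theta>1$, then $\theta$ falls by one step and rises by a step that is no larger. If it starts with $\theta\le1$, then $\theta$ rises by at most 1 in total. Thus every prediction in the middle phase is at most 2, whatever the rounding.

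LTP buys only while the current prediction is uncovered. After the first $L$ slots of the middle phase, it therefore holds at most two VMs until the phase ends. Over the same period STP holds at most four, because each of its VMs is in use in the current or the preceding slot.

Hence POLAR needs at least six backup VMs in at least $T/5-L$ slots. This gives $G(\mathrm{POLAR})\ge12B(T/5-L)$, and the claim follows. ∎

## APPENDIX G: PROOF OF PROPOSITION 2

*Proof.* Let $t\ge5$, and suppose LTP starts no VM in slots $t-4,\dots,t-1$. Its first layer in slot $t$ is then $\{t-2,t-1,t\}$. So $F\ge d+3>B$, and it buys a VM. Every five consecutive slots thus contain a purchase, and LTP pays at least $(d+2)\lfloor T/5\rfloor$. One continuously renewed short-term VM shows that $\Phi(T)\le d+T$. ∎

## APPENDIX H: PROOF OF PROPOSITION 3

*Proof.* We first record a form of the optimality of greedy interval covering. Let $Z^*(t)$ count the intervals starting by slot $t$ in a family of $h$-slot intervals that covers a demand $e$. Let $Z(t)$ count the purchases by slot $t$ of a rule satisfying $Z(t)-Z(t-h)\le e(t)$ whenever it buys in slot $t$. Both counts vanish for $t\le0$. Then
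$$Z(b)-Z(a)\le Z^*(b)-Z^*(a-h)\qquad(a\le b). \tag{4}$$
To see this, induct on $b$. The only nontrivial case is $b>a$ with a purchase in slot $b$. There $Z(b)-Z(b-h)\le e(b)\le Z^*(b)-Z^*(b-h)$. If $b-h\le a$, monotonicity gives (4). Otherwise, add the inequality for $b-h$.

*Step 1: LTP pays at most $\Lambda$.* Number the VMs of a cheapest long-term plan in order of start time, and let $Y^*$ count their starts. Inequality (4) applies to $Y$ and $Y^*$ with $h=L$. Taking $a=0$ gives $BY(T)\le BY^*(T)=\Lambda$.

*Step 2: some short-term plan covers $o$ at cost at most $\Lambda$.* The function $\Delta(t)=\max_{0\le k\le t}\big(Y^*(k-L)-Y(k)\big)$ is nondecreasing, and
$$Y^*(t-L)-Y(t)\le\Delta(t)\le Y^*(t-L)-Y(t-L). \tag{5}$$
For the upper bound, use monotonicity when $k\ge t-L$, and (4) with $(a,b)=(k,t-L)$ otherwise. For each integer $i$, put
$$S_i=\{t\in\{1,\dots,T\}:\ Y(t)<i-\Delta(t)\le Y(t-L)+v(t)\}.$$
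Slot $t$ lies in exactly $o(t)$ of these sets. If $t\in S_i$, then (5) gives
$$Y^*(t-L)<i\le Y^*(t-L)+v(t)\le Y^*(t),$$
so the $i$th VM of the long-term plan is active in slot $t$. Hence at most $\Lambda/B$ sets are nonempty, and each lies within $L$ consecutive slots.

Let $t$ be the last slot of a nonempty $S_i$. Every $k\in S_i$ satisfies
$$v(k)+Y(k-L)\ge i-\Delta(k)\ge i-\Delta(t)>Y(t).$$
So $S_i$ lies in the layer at which LTP stopped in slot $t$. That layer contains $t$, so LTP stopped with $F\le B$. Thus each $S_i$ has a short-term cover of cost at most $B$, and together these cover $o$.

*Step 3: STP pays at most twice the cost of any short-term plan $P$ covering $o$.* Let the VMs of $P$ run for $k_1,k_2,\dots$ cycles.

STP deploys a VM only when it is needed, and then keeps it for at least $q$ cycles or until the horizon ends. The $i$th VM of $P$ is covered by $\lceil k_i/q\rceil$ intervals of $q\tau$ slots. By (4) with $h=q\tau$, and by (2), the deployments of STP cost at most
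$$\sum_id\lceil k_i/q\rceil\le\sum_i\big(d+(k_i-1)\alpha\big).$$

Next consider the youngest VM that STP holds in slot $t$, counting paid slots after $T$ as well. Its current cycle began after $t-\tau$. It was either used in the first slot of that cycle or renewed after at most $\lfloor\delta\rfloor$ idle slots. So it was in use in some slot $t'\in[t-\tau-\lfloor\delta\rfloor,\,t]$. All the older VMs held in slot $t$ were then in use too. Hence STP holds at most $o(t')$ VMs in slot $t$, which is at most the number of VMs of $P$ meeting this window.

The $i$th VM of $P$ meets the window for at most $k_i\tau+\tau+\delta$ values of $t$. At $\alpha/\tau$ per VM and slot, the billing cycles of STP therefore cost at most $\sum_i\big((k_i+1)\alpha+d\big)$. Adding the deployments gives $2\sum_i(d+k_i\alpha)$, as required.

The three steps bound the total cost by $3\Lambda$. Apart from covering $v$, this is the only property of the purchase rule used in Appendix E. ∎
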